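# Recovering a joint distribution from an invalid Gibbs scan

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs sampler that mixes full and local conditionals may converge to the wrong distribution when its scan order is invalid. We ask whether the wrong distribution still determines the right one. We consider strictly positive targets on finite state spaces, with one conditional per variable and a fixed scan order. The map from target to stationary distribution is onto exactly when every update conditions on all the variables updated before it, which is the ordering of Gelman and Speed. The map is one-to-one on all finite state spaces exactly when, in addition, the first strong component of the dependence network is nested and each later one is a single draw or a two-block sampler. The target is then recovered by matrix scaling. For every other Gelman–Speed order, if each variable has at least six values, an open set of stationary distributions has three or more targets each. An application to cut models is given.

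*AMS subject classifications:* primary 65C05; secondary 62H17, 60J22

*Keywords:* Cut model; Dependence network; Identifiability; Matrix scaling; Partially collapsed Gibbs sampler; Scan order

## 1. Introduction

Multivariate models are often built one conditional at a time. A dependence network (DN) [5] assigns each variable its own predictors, and Gibbs sampling (GS) assembles the pieces. When some conditionals are local, that is, when they omit some variables, the order of the updates matters. Kuo and Wang [7] characterized the valid scan orders. They also gave a three-variable model whose conditionals determine the joint distribution, although all six scan orders converge to something else.

Such samplers are used in practice. Van Dyk and Jiao [13] point to several in the literature, and Plummer [10] showed that the cut function of OpenBUGS misses its target. Earlier work explains how to design correct samplers [13,14], or how to reduce the error by inner iterations or tempering [10,13]. Other work describes the wrong limit through information projections [8,12], or finds the rate at which it is approached [6]. None of these works asks whether the error can be undone afterwards.

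As an example, draw $x_1$ from $f(x_1)$, then $x_2$ from $f(x_2|x_1,x_3)$, then $x_3$ from $f(x_3|x_1,x_2)$, and repeat. The limit is in general not $f$, yet we shall see that $f$ can always be computed from it. Now let the first draw use more information, replacing $f(x_1)$ by $f(x_1|x_2)$. Then targets in which $x_1$ and $x_2$ are positively correlated, negatively correlated and independent can all have the same limit.

Let $x_i$ take values in a finite set $\Omega_i$ with $|\Omega_i|\ge2$, and let $\mathcal P$ be the set of strictly positive joint probability densities (JPDs) of $x=(x_1,\dots,x_d)$. Fix index sets $C_i\not\ni i$. Each $f\in\mathcal P$ gives a compatible model $\{f(x_i|x_{C_i}):1\le i\le d\}$; no conditional independence is assumed. We label the variables so that the scan order is $x_1\to\cdots\to x_d$, which reverses the labels of [7]. Put
$$A_i=\{l\in C_i:l<i\},\qquad B_i=\{l\in C_i:l>i\}.$$
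One sweep from the old state $x$ to the new state $y$ has the kernel
$$K_f(x,y)=\prod_{i=1}^d f(y_i\,|\,y_{A_i},x_{B_i}).$$
This kernel is positive, so it has a unique stationary distribution $\Phi(f)\in\mathcal P$, and $\Phi$ is a rational map. We call $f$ a *target* of $\pi$ if $\Phi(f)=\pi$. Three questions arise.

(i) Existence: Does every $\pi\in\mathcal P$ have a target?

(ii) Uniqueness: Does $\pi$ determine its target?

(iii) Recovery: If so, how is the target computed?

Only $\pi$, the sets $C_i$ and the scan order are taken as known. This is the information carried by a frequency table of the output, or by imputations taken from independent runs.

The main contribution of this paper is a necessary and sufficient condition for (i), another for (ii) to hold on all finite state spaces, and an algorithm for (iii). The theorems are proved in Section 2, after two examples. Section 3 treats estimation, continuous variables, cut models and small state spaces.

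## 2. Scan orders from which the target can be recovered

Call the scan a *Gelman–Speed order* if $A_i=\{1,\dots,i-1\}$ for every $i$. Gelman and Speed [3,4] showed that the conditionals determine a positive JPD when such an order exists. Kuo and Wang [7] found what more is needed for GS to be valid.

**Theorem 1** ([7]). *For a Gelman–Speed order, $\Phi(f)=f$ for all $f\in\mathcal P$ if and only if $B_1\supseteq B_2\supseteq\cdots\supseteq B_d$.*

We use only the "if" half. Write $X$ and $Y$ for the states before and after a sweep. If $X\sim f$ and the $B_i$ are nested, induction on $i$ shows that $(Y_{\le i},X_{B_i})$ follows the corresponding margin of $f$. Hence $Y\sim f$.

For $d=3$ there are eight Gelman–Speed patterns, of which six are nested. The next two examples are the remaining two.

**Example 1.** Take the conditionals $f(x_1)$, $f(x_2|x_1,x_3)$, $f(x_3|x_1,x_2)$. The following $f$ and $\pi=\Phi(f)$ come from Example 1 of [7], relabeled.

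| $x_1x_2x_3$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $20f$ | 1 | 3 | 4 | 2 | 3 | 3 | 3 | 1 |
| $3400\pi$ | 161 | 483 | 704 | 352 | 520 | 520 | 495 | 165 |

Suppose only $\pi$ is known. The first and last updates do not read the old state, so $f(x_1)=\pi(x_1)$ and $f(x_3|x_1,x_2)=\pi(x_3|x_1,x_2)$. The second update reads $X_3$, which is independent of $Y_1$ and equals 0 with probability $47/85$. By Bayes' rule, $p=f(x_2=0|x_1=0)$ and $p'=f(x_2=0|x_1=1)$ satisfy
$$\frac{47}{85}\cdot\frac{3p}{8-5p}+\frac{38}{85}\cdot\frac{9p}{4+5p}=\frac{161}{425},\qquad 
\frac{47}{85}\cdot\frac{2p'}{3-p'}+\frac{38}{85}\cdot\frac{2p'}{1+p'}=\frac{52}{85}.$$
Both left sides are strictly increasing on $[0,1]$. The solutions $p=2/5$ and $p'=3/5$ return $f$ exactly. □

**Example 2.** Take $f(x_1|x_2)$, $f(x_2|x_1,x_3)$, $f(x_3|x_1,x_2)$. Under $g$, let $x_1$ equal $-1,0,1$ with probabilities $1/16,\,7/8,\,1/16$, and let $x_2$ be an independent fair sign. Let $x_3=\pm1$ agree with $x_2$ with probability $9/10$ if $x_1\ne0$, and $1/10$ if $x_1=0$. Put $f_m=g\cdot(1+mx_1x_2)$.

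Run one sweep of $K_{f_{1/2}}$ from $X\sim g$. Then $Y_1\sim g(x_1)$. Given $Y_1=1$, the old value $X_3$ is $1$ with probability $7/20$, so $Y_2$ has mean
$$\frac7{20}\cdot\frac{13}{14}-\frac{13}{20}\cdot\frac12=0.$$
By symmetry the mean is also 0 for $Y_1=-1$ and $Y_1=0$. The last update is that of $g$, so $Y\sim g$. The same holds for $m=-1/2$ and $m=0$. Thus $\Phi(f_{1/2})=\Phi(f_{-1/2})=\Phi(g)=g$. □

### 2.1. Existence of a target

The Gelman–Speed condition turns out to be the exact answer to question (i).

**Theorem 2.** *(a) For a Gelman–Speed order, $\Phi$ maps $\mathcal P$ onto $\mathcal P$, and almost every $\pi$ has a finite, odd number of targets. A product JPD is its own unique target, and the derivative of $\Phi$ there is the identity.*

*(b) For any other order, some $\pi\in\mathcal P$ has no target, and some $\pi\in\mathcal P$ has a continuum of targets.*

The following lemma transfers examples from small state spaces to larger ones.

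**Lemma 1.** *Let $\tau_l:\Omega_l\to\Omega_l'$ be onto, where $\Omega'_l$ may be a singleton, and let $\tau=(\tau_1,\dots,\tau_d)$. For a positive JPD $f$ on $\prod\Omega'_l$, put $\Lambda f(x)=f(\tau x)/|\tau^{-1}(\tau x)|$. Then $\Phi(\Lambda f)=\Lambda\Phi(f)$.*

**Proof.** Under $\Lambda f$, given $\tau x$, the coordinates are independent and uniform on their fibers. Hence $K_{\Lambda f}(x,y)=K_f(\tau x,\tau y)/|\tau^{-1}(\tau y)|$, and this kernel preserves $\Lambda\Phi(f)$. □

The map $\Lambda$ is one-to-one and sends products to products. Taking $\Omega'_l$ to be a singleton amounts to deleting the variable $x_l$.

**Proof of Theorem 2.** Let $X\sim\pi=\Phi(f)$, so that $Y\sim\pi$. Whenever $A_i=\{1,\dots,i-1\}$, Bayes' rule gives
$$\pi(y_i|y_{<i})=f(y_i|y_{<i})\sum_{x_{B_i}}\Pr(X_{B_i}=x_{B_i}\mid Y_{<i}=y_{<i})\,\frac{f(x_{B_i}|y_{\le i})}{f(x_{B_i}|y_{<i})}.\tag{1}$$

(a) Suppose $\pi\ge\delta$ everywhere, and let $\kappa_i=\min_x f(x_{>i}|x_{\le i})$, with $\kappa_d=1$. The fraction in (1) is at most $1/\kappa_i$. Hence $f(y_i|y_{<i})\ge\delta\kappa_i$ and $\kappa_{i-1}\ge\delta\kappa_i^2$. It follows that $f\ge\delta^{2^d-1}$. So $\Phi$ is proper: compact subsets of $\mathcal P$ have compact preimages.

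Let $\pi$ be a product. Then $K_\pi(x,\cdot)=\pi$, so $\pi$ is a target of itself. Let $f$ be any target of $\pi$. If $x_{>i}$ is independent of $x_{\le i}$ under $f$, the fraction in (1) is 1, and $f(y_i|y_{<i})=\pi(y_i)$. Backward induction from $i=d$ gives $f=\pi$.

Next perturb this product to $\pi(1+th)$, where $E_\pi h=0$, and differentiate the stationarity equation at $t=0$. All rows of $K_\pi$ are equal, so $\dot\Phi=\pi\dot K$. The logarithmic derivative of the $i$th factor of the kernel is $E_\pi(h|y_{\le i},x_{B_i})-E_\pi(h|y_{<i},x_{B_i})$. Averaging over $x\sim\pi$ gives
$$\dot\Phi(y)=\pi(y)\sum_i\{E_\pi(h|y_{\le i})-E_\pi(h|y_{<i})\}=\pi(y)h(y).$$
So the derivative is the identity.

We now use two standard facts [9] about a proper smooth map of an open simplex to itself. Almost every point is a regular value, meaning that the derivative is nonsingular at each of its preimages. Also, the number of preimages of a regular value is finite, and its parity is the same for all regular values. A product JPD is a regular value with one preimage, so this parity is odd. A point outside the image would be a regular value with no preimage. Hence $\Phi$ is onto.

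(b) Let $i$ be the largest index for which some $j<i$ lies outside $C_i$. Choose $\pi$ under which $x_{>i}$ is uniform and independent of $x_{\le i}$, while $\pi(x_i|x_{<i})$ depends on $x_j$. If $\Phi(f)=\pi$, the backward induction above shows that $x_{>i}$ is independent of $x_{\le i}$ under $f$. Then $Y_i$ is drawn from $f(y_i|y_{A_i})$, so $\pi(y_i|y_{<i})$ does not depend on $y_j$. This contradiction shows that $\pi$ has no target.

For the last claim, Lemma 1 lets us take every $x_l\in\{-1,1\}$. Write $\chi_S=\prod_{l\in S}x_l$ and $M=\{1,\dots,i\}$, and put $f_t=2^{-d}(1+t\chi_M)$ for $|t|<1$. Acting on functions, update $l$ fixes $\chi_S$ if $l\notin S$. If $l\in S$, it sends $\chi_S$ to $t\chi_{S\triangle M}$ when $l\in M\subseteq C_l\cup\{l\}$, and to 0 otherwise. The updates act on functions in the order $d,\dots,1$.

Let $S\neq\emptyset$. If $\max S\ge i$, then $K_{f_t}\chi_S=0$. Otherwise $K_{f_t}\chi_S$ is a multiple of $\chi_S$ or of $\chi_{M\setminus S}$. In every case it has mean zero under the uniform distribution. So every $f_t$ is a target of the uniform distribution. □

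### 2.2. Uniqueness and recovery

Fix a Gelman–Speed order. Place a *break* after index $n$ if $B_i\subseteq\{1,\dots,n\}$ for all $i\le n$. The breaks divide $\{1,\dots,d\}$ into intervals, which we call *components*. They are the strongly connected components of the DN, whose arrows are $l\to i$ for $l\in C_i$.

A component $\{s,\dots,e\}$ is *nested* if $B_s\supseteq\cdots\supseteq B_e$. It is *simple* if it is nested and its nonempty sets $B_i$ are all equal. Our condition is

**(R)** The first component is nested, and every other component is simple.

Example 1 satisfies (R), with components $\{1\}$ and $\{2,3\}$. Example 2 has a single component, which is not nested.

**Theorem 3.** *Consider a Gelman–Speed order.*

*(a) If (R) holds, then $\Phi$ is a bijection of $\mathcal P$ with a real-analytic inverse. The inverse is obtained by solving finitely many matrix scaling problems.*

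*(b) Suppose (R) fails and $q=\min_i|\Omega_i|\ge6$. Then every $\pi$ in some nonempty open subset of $\mathcal P$ has at least three targets. Moreover, some $\pi$ has at least $3^{\lfloor q/3\rfloor}$ targets.*

Together with Theorem 2(b), this shows that $\Phi$ is one-to-one on all finite state spaces if and only if the scan is a Gelman–Speed order satisfying (R).

Part (a) rests on Sinkhorn's theorem [11], in the following form: a prior is determined by the likelihood and by one average of its posteriors, taken with known weights.

**Lemma 2.** *Let $L(w|v)$ be a positive conditional density on finite sets, and let $\alpha(w)$ and $\nu(v)$ be positive densities. Exactly one positive density $p$ satisfies*
$$\nu(v)=\sum_w\alpha(w)\frac{p(v)L(w|v)}{\sum_{v'}p(v')L(w|v')}\quad\text{for all }v,\tag{2}$$
*and it depends analytically on $(L,\alpha,\nu)$.*

**Proof.** Write $p\propto e^\theta$, with one coordinate of $\theta$ fixed at 0. Then (2) says that $\theta$ is a critical point of
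$$G(\theta)=\sum_w\alpha(w)\log\sum_ve^{\theta_v}L(w|v)-\sum_v\nu(v)\theta_v.$$
The second derivative of $G$ in a direction $h$ is an average of posterior variances of $h$, so the Hessian is positive definite. Also $G(\theta)\ge\log\min L+(\min\nu)(\max\theta-\min\theta)$. Thus $G$ has exactly one critical point. The implicit function theorem gives analyticity. □

The summands in (2) form a matrix with margins $\nu$ and $\alpha$, obtained from $L$ by scaling rows and columns. Iterative proportional fitting computes it [11], and $p$ is proportional to the factors attached to $v$.

**Proof of Theorem 3(a).** Let $I_1,I_2,\dots$ be the components. Let $f^{(r)}$ be the conditional density under $f$ of $x_{I_r}$ given all earlier variables. These factors can be chosen freely, and they determine $f$. The updates in $I_r$ involve $f$ only through $f^{(r)}$, and $X$ only through $X_{I_r}$.

Fix $\pi\in\mathcal P$ and let $X\sim\pi$. Then $\Phi(f)=\pi$ if and only if, for each $r$, the law of $Y_{I_r}$ given the earlier coordinates of $Y$ is the one prescribed by $\pi$. The $r$th of these equations involves only $f^{(1)},\dots,f^{(r)}$. We show that it has exactly one solution $f^{(r)}$.

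The first equation says that $\pi(x_{I_1})$ is stationary for the nested sampler of $f^{(1)}$. By Theorem 1, this means $f^{(1)}=\pi(x_{I_1})$. If $I_r$ is a singleton, its update does not read $X$, so $f^{(r)}$ is the corresponding conditional of $\pi$.

Any other component consists of a head $H$, on which all $B_i$ equal one nonempty set $B$, followed by a tail $T\supseteq B$, on which all $B_i$ are empty. Let $u$ denote the new values of the earlier components. By the chain rule, the updates in $I_r$ multiply to
$$f(y_H|u,x_B)\,f(y_T|u,y_H),$$
which is a two-block sampler. The $r$th equation therefore has two parts. The first is $f(y_T|u,y_H)=\pi(y_T|u,y_H)$. Given this, the second is (2), for each $u$, with
$$p=f(y_H|u),\qquad \nu=\pi(y_H|u),\qquad L=\pi(x_B|u,y_H),$$
$$\alpha(w)=\Pr(X_B=w\mid u)\ \propto\sum_{x:\,x_B=w}\pi(x)\prod_{i<\min I_r}f(u_i|u_{<i},x_{B_i}).$$
Here $\nu$, $L$ and $\alpha$ are positive rational functions of $\pi$ and of the factors already found. Lemma 2 completes the induction. □

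### 2.3. Failure of uniqueness

As in the study of global identifiability of graphical models [2], we reduce the problem to a few subgraphs and give a counterexample for each.

**Lemma 3.** *If (R) fails, there is a set $W$ of indices for which the sets $B_l\cap W$, $l\in W$, again written $B_l$, have one of the following types.*

1. *$W=\{a,j,b,k\}$ with $a<j$, and $B_a=\{b\}$, $k\in B_j$.*
2. *$W=\{c,a,j,b,k\}$ with $c<a<j$, and $B_c\subseteq\{k\}$, $B_a=\{b,k\}$, $B_j=\{k\}$.*
3. *$W=\{a,i,j,k\}$ with $a<i<j$, and $k\in B_a$, $B_i=\emptyset$, $B_j=\{k\}$.*

*In all types $k>j$, and $B_l=\emptyset$ for $l>j$. In types 1 and 2, $b\ge j$ and $b\ne k$; the case $b=j$ is allowed.*

**Proof.** Write $l\prec n$ if $n\in B_l$. If $a\prec j\prec k$ but $a\not\prec k$, we have type 1 with $b=j$. So assume that $\prec$ is transitive.

Suppose some component is not nested. Then it contains $i$, $j=i+1$ and $k$ with $j\prec k$ and $i\not\prec k$. By transitivity $i\not\prec j$. If some $a<j$ has $a\prec k$, then $a<i$, and $\{a,i,j,k\}$ has type 3.

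Otherwise no $a<j$ has $a\prec k$, and hence none has $a\prec j$. There is no break after $i$, so $a\prec b$ for some $a<j\le b$. Necessarily $b\notin\{j,k\}$ and $b\not\prec k$. If $k\not\prec b$, then $\{a,j,b,k\}$ has type 1. If $k\prec b$, then $j\prec b$, and we have type 2 with $(a,j,k,k,b)$ in the roles of $(c,a,j,b,k)$.

Suppose instead that all components are nested, and that some component after the first is not simple. If it contains $a\prec j\prec k$, we have type 2 with $c=1$ and $b=j$. If it contains no such chain, choose in it $a$ and $j=a+1$ with $B_a\supsetneq B_j\ne\emptyset$. Take $k\in B_j$ and $b\in B_a\setminus B_j$. The absence of chains gives $a\not\prec j$ and $B_b=B_k=\emptyset$. So $\{1,a,j,b,k\}$ has type 2. □

The next lemma extends the cancellation seen in Example 2.

**Lemma 4.** *For each type there are state spaces with at most six values per variable, and positive JPDs $g_\varepsilon$, $0<\varepsilon\le1$, with the following properties. The entries of $g_\varepsilon$ are rational in $\varepsilon$, and $g_1$ is uniform. For every sufficiently small $\varepsilon$, there is a positive JPD $f\ne g_\varepsilon$ with $\Phi(f)=\Phi(g_\varepsilon)=g_\varepsilon$.*

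**Proof.** *Step 1: reduction to one equation.* We shall have $x_j\in\{-1,1\}$, a JPD $g$, a function $\sigma(x_{\le a})\in\{-1,0,1\}$, and a negation operation on $x_a$ and on each $x_l$, $l\ge j$. They will satisfy:

- (S1) Negating $x_a$ preserves $g$ and changes the sign of $\sigma$.
- (S2) Negating all $x_l$, $l\ge j$, together preserves $g$.
- (S3) $g(x_l|x_{<l},x_{B_l})=g(x_l|x_{<l})$ for all $l<j$.

For $|m|<1$ put $f_m=g\cdot(1+m\sigma x_j)$. This is a positive JPD by (S2). For a value $u$ of the variables before $j$, put $t=m\sigma(u)$ and
$$\beta_u(x)=E_g(x_j\mid u_{\le a},x_{B_a}),\qquad \gamma_u(x)=E_g(x_j\mid u,x_{B_j}).$$
Both functions change sign under the negation in (S2), and $|\gamma_u|<1$.

Compare the updates of $f_m$ with those of $g$. By (S1), the two JPDs have the same margins on sets that omit $a$. Since no $B_l$ contains $a$, the updates before $a$ agree, and update $a$ is multiplied by $1+t\beta_u(x)$. By (S2), the margins on $x_{<j}$ agree. So the updates strictly between $a$ and $j$, which have $B_l=\emptyset$, agree too. Update $j$ has density proportional to $(1+\gamma_uy_j)(1+ty_j)$, and hence mean $(\gamma_u+t)/(1+t\gamma_u)$. The remaining updates draw from $g(y_{>j}|y_{\le j})$.

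Run $K_{f_m}$ from $X\sim g$. By (S3),
$$\Pr(X=x,\ Y_{<j}=u)=g(x)\,g(u)\,\{1+t\beta_u(x)\}.$$
Since $E_g\beta_u=0$, the vector $Y_{<j}$ has density $g(u)$. Moreover $E(Y_j|Y_{<j}=u)=F_u(m\sigma(u))$, where
$$F_u(t)=E_g\left\{(1+t\beta_u)\,\frac{\gamma_u+t}{1+t\gamma_u}\right\},\qquad -1\le t\le1.$$
Under $g$, the variable $x_j$ is a fair sign given $x_{<j}$. Therefore
$$\Phi(f_m)=g\iff F_u(m\sigma(u))=0\ \text{ for all }u.\tag{3}$$
By (S2), $F_u$ is odd, so in particular $\Phi(g)=g$. Also
$$F_u(1)=1,\qquad F_u'(0)=E_g(1-\gamma_u^2+\beta_u\gamma_u).$$

Call $u$ *active* if $\sigma(u)\ne0$. It is enough to arrange that active values exist, that they all have the same function $F_u=F$, and that $F'(0)<0$. Then $F$ has a zero $m\in(0,1)$, and (3) gives $\Phi(f_m)=g$ with $f_m\neq g$.

*Step 2: types 1 and 2.* In type 1, let $x_a$ equal $-1,0,1$ with probabilities proportional to $\varepsilon,1,\varepsilon$, and put $\sigma=x_a$. In type 2, let $x_c$ equal $0,1$ with probabilities proportional to $1,\varepsilon$, let $x_a$ be an independent fair sign, and put $\sigma=x_cx_a$. In both types let $x_j$ be an independent fair sign.

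An *$\eta$-copy* of a sign $z$ equals $z$ or $-z$ with odds $1:\eta$. If $b\ne j$, let $x_b$ be an $\varepsilon^2$-copy of $x_j$. Independently, let $x_k$ be an $\eta$-copy of $x_j$ when $\sigma\neq0$, and of $-x_j$ when $\sigma=0$. Take $\eta=\varepsilon^3$ in type 1 and $\eta=\varepsilon$ in type 2.

Conditions (S1) and (S2) are immediate. Each of $x_b$ and $x_k$, taken alone, is independent of $x_{<j}$. In type 2, $x_a$ is independent of all the other variables. This gives (S3). The two active values of $u$ differ only in the sign of $u_a$, so by (S1) they have the same $F_u$.

Let $u$ be active and $\varepsilon\to0$. In type 1, $\beta_u$ reads only $x_b$, while $x_k$ is the most accurate copy that $\gamma_u$ reads. In type 2, $\gamma_u$ reads only $x_k$, while $x_b$ is the most accurate copy that $\beta_u$ reads. When two copies disagree, the posterior odds in favor of the more accurate one are at least $1/\varepsilon$. So in both types $\beta_u\to x_b$ and $\gamma_u\to x_k$. With $g$-probability tending to one we have $\sigma=0$ and $x_bx_k=-1$. Hence $F'(0)\to-1$.

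*Step 3: type 3.* Let $x_a$ and $x_j$ be fair signs and let $x_i$ be uniform on $\{1,2,3\}$, all independent. Put $\sigma=x_a$. Let $x_k=(v,z)\in\{1,2,3\}\times\{-1,1\}$, with negation acting on $z$. Give it conditional probabilities proportional to
$$\begin{cases}1&\text{if }(v,z)=(x_i,x_j),\\ \varepsilon&\text{if }v\ne x_i\text{ and }z=-x_j,\\ \varepsilon^2&\text{otherwise.}\end{cases}$$
Conditions (S1) and (S2) are immediate. Condition (S3) holds because $x_a$ is independent of the other variables and $B_i=\emptyset$. Applying one permutation of $\{1,2,3\}$ to both $x_i$ and $v$ preserves $g$. With (S1), this shows that all six functions $F_u$ coincide.

As $\varepsilon\to0$, the event $x_k=(x_i,x_j)$ has probability tending to one. On this event $\beta_u\to x_j$, whether or not $B_a$ contains $i$ or $j$. On the same event, $\gamma_u\to x_j$ if $x_i=u_i$, and $\gamma_u\to-x_j$ otherwise. Hence $F'(0)\to\frac13-\frac23<0$. □

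**Proof of Theorem 3(b).** Apply Lemmas 3 and 4, and carry the resulting JPDs to the given state space by Lemma 1. The Jacobian determinant of $\Phi$ at $\Lambda g_\varepsilon$ is rational in $\varepsilon$. It equals 1 at $\varepsilon=1$, by Theorem 2(a). So we can fix an $\varepsilon$, small enough for Lemma 4, at which it is nonzero. Let $f$ be the second target given by that lemma.

Choose disjoint open neighborhoods $N$ of $\Lambda g_\varepsilon$ and $N'$ of $\Lambda f$ such that $\Phi(N)$ is open and $\Phi(N')\subseteq\Phi(N)$. The Jacobian determinant is a nonzero rational function on $\mathcal P$, so it is nonzero somewhere in $N'$. Hence $\Phi(N')$ contains a nonempty open set, each point of which has at least two targets.

Take a regular value in this set. By the proof of Theorem 2(a), it has an odd number of targets, hence at least three. By the inverse function theorem, all nearby distributions also have at least three.

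For the last claim put $n=\lfloor q/3\rfloor$. In the proof of Lemma 4, attach to $x_a$ an independent uniform label $\ell\in\{1,\dots,n\}$, unaffected by negation. The enlarged variable has at most $3n\le q$ values. For $s\in\{-1,0,1\}^n$, replace $\sigma$ by $s_\ell\sigma$. Conditions (S1)–(S3) still hold, and the functions $F_u$ are unchanged. By (3), the $3^n$ distinct JPDs $g\cdot(1+ms_\ell\sigma x_j)$ are all targets of $g$. Lemma 1 finishes the proof. □

## 3. Applications and discussion

### 3.1. Correcting the output of a sampler

For a Gelman–Speed order, Theorem 2 shows that every positive JPD occurs as a limit. So the stationary distribution alone can never reveal that the order was invalid.

If (R) also holds, the error can be removed without running the sampler again. Let $\hat\pi_n$ be the table of relative frequencies from $n$ sweeps. Once every cell has been visited, the proof of Theorem 3(a) computes $\hat f_n=\Phi^{-1}(\hat\pi_n)$. Since $\Phi^{-1}$ is smooth, the ergodic theorem, the central limit theorem for finite chains and the delta method apply. They show that $\hat f_n\to f$ almost surely and that $\sqrt n(\hat f_n-f)$ is asymptotically normal. The computation uses the whole table, so it is practical only when the table can be stored.

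### 3.2. Continuous variables and cut models

Uniqueness under (R) does not need finiteness.

**Theorem 4.** *Consider a Gelman–Speed order satisfying (R). Let $f$ and $f'$ be positive densities with respect to a product of $\sigma$-finite measures. If $K_f$ and $K_{f'}$ have a common stationary density, then $f=f'$ almost everywhere.*

**Proof.** A kernel with a positive density has at most one stationary density, and that density is positive. The induction in Theorem 3(a) therefore applies for almost every $u$, with integrals in place of sums. We need only the uniqueness part of Lemma 2. This is the classical uniqueness for Schrödinger's system (see [1]), and we include a short argument.

Let $p$ and $p'$ solve (2), and let $Q(v,w)$ and $Q'(v,w)$ be the corresponding integrands. They are positive densities with the same margins. Their ratio is $Q'/Q=e^{\xi(v)-\zeta(w)}$, where $\xi=\log(p'/p)$ and $\zeta$ is finite almost everywhere. Equality of the margins gives
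$$0=\int(\arctan\xi-\arctan\zeta)(Q'-Q)=\int(\arctan\xi-\arctan\zeta)(e^{\xi-\zeta}-1)\,Q.$$
The last integrand is positive wherever $\xi\ne\zeta$. Hence $\xi(v)=\zeta(w)$ for almost all $(v,w)$. So $\xi$ is constant, and $p=p'$. □

A cut model [10] has the target $f(\varphi)f(\theta|\varphi)$, where $f(\varphi)$ comes from a first module that receives no feedback from the second. Consider the naive cut algorithm with exact Gibbs updates. It updates $\varphi$ by a direct draw or a Gibbs sweep for $f(\varphi)$. It then makes one sweep through the full conditionals of $r$ blocks of $\theta$.

**Corollary 1.** *For positive target densities and $r\le2$, a stationary density of this algorithm determines the cut distribution. For every $r\ge3$ this fails in general, even on finite state spaces.*

**Proof.** Treat each block as one variable. The scan is a Gelman–Speed order whose components are $\varphi$ and $\theta$. The first is nested, and the second is simple exactly when $r\le2$. Apply Theorems 4 and 3(b). □

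### 3.3. Small state spaces

Some lower bound on the number of values is needed in Theorem 3(b).

**Example 3.** Take the Gelman–Speed order with $d=4$, $B_1=B_3=\{4\}$ and $B_2=\emptyset$. It violates (R). We show that $\Phi$ is nevertheless one-to-one if $\Omega_4=\{0,1\}$.

Write $(u,v,w)$ for the first three variables. Both $f(v|u)$ and $L=f(x_4=1|u,v,w)$ can be read from $\pi$. Put $q_u=\Pr(X_4=1|Y_1=u)$, which is unchanged by conditioning also on $Y_2$. Given $q_u$, Lemma 2 determines $f(w|u,v)$. Explicitly, for some $t=t_{uv}>0$,
$$f(w|u,v)\propto\frac{\pi(w|u,v)}{1-L+tL},\qquad q_u=\sum_w\pi(w|u,v)\frac{tL}{1-L+tL}.$$
As $q_u$ increases, $t$ increases, and $f(\cdot|u,v)$ is reweighted by a decreasing function of $L$. So $f(x_4=1|u)$ is a nonincreasing function of $q_u$.

Let $\rho(x_4)=\pi(x_4)/f(x_4)$. Then $\Pr(X_4=x_4,Y_1=u)=\rho(x_4)f(u)f(x_4|u)$. Thus the odds of $q_u$ divided by the odds of $f(x_4=1|u)$ equal $\rho(1)/\rho(0)$ for every $u$. Each $q_u$ is therefore a strictly increasing function of this common ratio, and the equation $\sum_u\pi(u)q_u=\pi(x_4=1)$ fixes the ratio. Finally $f(u)\propto\pi(u)/\sum_{x_4}\rho(x_4)f(x_4|u)$, so $f$ is determined. □

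Only type 3 uses six values. For types 1 and 2, three values per variable suffice for the open set in Theorem 3(b). We do not know whether three suffice in general, and we have not classified the all-binary case.
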